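# A Short Spectral Analysis of Double Sweep Optimized Schwarz Methods in the Positive Definite Case

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many solvers for time harmonic wave problems traverse a row of subdomains once in each direction per iteration. Sweeping preconditioners, source transfer and polarized traces are examples, and their common form is the Double Sweep Optimized Schwarz Method (DOSM); see [1, 3] and the references given there. For a positive definite model problem whose end conditions agree with the transmission conditions, Gander and Zhang [2] reduced the spectrum of DOSM to one polynomial equation with a real parameter $a$. Their main result [2, Lemma 1] locates all its roots for $0<|a|\le 1$. The proof follows two points around the unit circle, and obtains the range and the turning point of one of them from a geometric construction.

Equations of this kind have a long history. Bracketing the roots of a trigonometric equation and then counting them goes back at least to Kac, Murdock and Szegő [4]. Tridiagonal Toeplitz matrices with modified corners have been treated with quotients of consecutive Chebyshev polynomials [5], with difference equations [9], with branches of the cotangent [8], and with Cauchy interlacing [7]. A related cotangent equation appears in [6].

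Our proof is closest to the quotient technique of Kulkarni, Schmidt and Tsui [5], and its tools are classical. We solve the equation for $a$, and choose brackets at whose ends the resulting real function equals exactly $1$ and $0$. No winding, monotonicity, sign pattern or perturbation theorem is then needed. The brackets are also shorter than those of [2], and are the best possible ones independent of $a$. This proof is in Section 4 and can be read on its own. In Section 3 we replace the determinant computation of [2] by a substitution. Section 5 is an application to the scalings with the number of subdomains, which were studied numerically in [2].

The model problem is

$$
\begin{aligned}
&(\eta-\Delta)u=f\quad\text{in }(-\tfrac L2,1+\tfrac L2)\times(0,\pi),\\
&u=0\ \text{ at } y=0,\pi,\qquad \mathcal B^lu=0\ \text{ at }x=-\tfrac L2,\qquad \mathcal B^ru=0\ \text{ at }x=1+\tfrac L2,
\end{aligned}\tag{1}
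$$

where $\eta\ge0$, the overlap is $L\ge0$, and the operators $\mathcal B^l,\mathcal B^r$ are also used at the interfaces.

## 2 The Iteration Matrix

We recall the reduction from [2]. Let $N\ge2$, $H:=1/N$ and $\Omega_j:=((j-1)H-\frac L2,jH+\frac L2)$ for $j=1,\dots,N$. On the Fourier mode $\sin ky$, $k\ge1$, let $\mathcal B^l=p-q\partial_x$ and $\mathcal B^r=p+q\partial_x$. Here $p>0$ may depend on $k$, and either $q=1$, or $q=0$ and $L>0$. Set

$$
s:=\sqrt{k^2+\eta},\qquad E:=\mathrm e^{-Hs}\in(0,1),\qquad R:=\frac{p-qs}{p+qs}\,\mathrm e^{-Ls}\in(-1,1).
$$

The error on $\Omega_j$ has the form $\alpha\mathrm e^{-s(x-(j-1)H)}+\beta\mathrm e^{s(x-jH)}$. Up to the common factor $(p+qs)\mathrm e^{Ls/2}$, it receives the data $\alpha+RE\beta$ from the left and $RE\alpha+\beta$ from the right. It sends $E\alpha+R\beta$ to the right and $R\alpha+E\beta$ to the left. Incoming data are therefore transmitted with a factor $a$ and reflected with a factor $b$, where

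$$
a=\frac{(1-R^2)E}{1-R^2E^2}\in(0,1),\qquad b=\frac{R(1-E^2)}{1-R^2E^2}.\tag{2}
$$

For $1\le j\le N-1$, let $\ell_j$ be the error sent from $\Omega_j$ to $\Omega_{j+1}$, and $r_j$ the error sent back. The two sweeps compute

$$
\ell_j=a\ell_{j-1}+br_j,\quad \ell_0=0,\qquad\text{and then}\qquad r_j^{\rm new}=ar_{j+1}^{\rm new}+b\ell_j,\quad r_N^{\rm new}=0 .
$$

Let $S$ be the matrix of order $N-1$ with ones on the subdiagonal and zeros elsewhere. Then $r^{\rm new}=Tr$, with

$$
T=b^2\,\tilde T^{-1},\qquad \tilde T:=(I-aS)(I-aS^\top).\tag{3}
$$

In [2], the coefficients of $\mathcal B^l$ and $\mathcal B^r$ may differ from each other. This changes only the value of $a$ and the scalar factor in (3), so we treat $a$ as a free parameter in the next two sections.

## 3 Eigenvalues of the Iteration Matrix

The characteristic equation [2, (12)] is

$$
\mu^{2N}=\frac{1-a\mu}{1-a\mu^{-1}}.
$$

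We read it with the denominator cleared,

$$
\mu^{2N}-a\mu^{2N-1}+a\mu-1=0.\tag{4}
$$

The two forms differ only when $\mu=a=\pm1$, where the fraction is $0/0$; this point is counted as a root in [2] as well. Since $0$ is not a root, (4) is equivalent to

$$
\mu^N-\mu^{-N}=a\,(\mu^{N-1}-\mu^{1-N}).\tag{5}
$$

**Lemma 1** *If $\mu\ne\pm1$ solves* (4), *then $1+a^2-a(\mu+\mu^{-1})$ is an eigenvalue of $\tilde T$.*

*Proof* Put $v_j:=\mu^{N-j}-\mu^{j-N}$ and $w_j:=v_j-av_{j+1}$. Then $v_N=0$, and (5) says that $w_0=0$. For the vectors $v,w$ with indices $1,\dots,N-1$, we thus have $(I-aS^\top)v=w$ and

$$
(\tilde Tv)_j=w_j-aw_{j-1}=(1+a^2)v_j-a(v_{j-1}+v_{j+1})=\bigl(1+a^2-a(\mu+\mu^{-1})\bigr)v_j .
$$

Finally, $v_{N-1}=\mu-\mu^{-1}\neq0$. □

No converse is needed, because the roots found next supply $N-1$ different eigenvalues.

## 4 Roots of the Characteristic Equation

The following theorem contains [2, Lemma 1], which is the same assertion with the larger of the two intervals.

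**Theorem 1** *Let $N\ge2$ and $a\in[-1,1]\setminus\{0\}$. Equation* (4) *has exactly the roots $\pm1$ and $(\operatorname{sign}a)\,\mathrm e^{\pm\mathrm i\theta_j}$, $j=1,\dots,N-1$, all simple, where*

$$
\theta_j\in\Bigl[\frac{(2j-1)\pi}{2N-1},\frac{j\pi}N\Bigr)\subset\Bigl[\frac{(j-\frac12)\pi}{N},\frac{j\pi}N\Bigr).
$$

*Proof* Changing the signs of both $a$ and $\mu$ preserves (4), so let $0<a\le1$. By (5), the numbers $\mathrm e^{\pm\mathrm i\theta}$ are roots whenever

$$
a=g(\theta):=\frac{\sin N\theta}{\sin(N-1)\theta}.
$$

For $1\le j<N$, cross-multiplication gives

$$
\frac{j-1}{N-1}<\frac{2j-1}{2N-1}<\frac jN<\frac j{N-1}.
$$

Hence $\bigl[\frac{(2j-1)\pi}{2N-1},\frac{j\pi}N\bigr]$ lies strictly between two consecutive zeros of $\sin(N-1)\theta$, and $g$ is continuous on it. At the left end, the angles $N\theta$ and $(N-1)\theta$ add up to an odd multiple of $\pi$, so $g=1$. At the right end, $g=0$. By the intermediate value theorem, $g(\theta_j)=a$ at some point $\theta_j$ of this interval other than its right end.

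As $(j-1)\pi/N<\theta_j<j\pi/N$, the roots $\mathrm e^{\pm\mathrm i\theta_j}$ and the evident roots $\pm1$ are $2N$ different numbers. Since (4) has degree $2N$, they are all its roots, and they are simple. □

**Remark 1** No smaller intervals work for all $a\in(0,1]$. For $a=1$, the angle $\theta_j$ is the left end. As $a\to0$, we have $\sin N\theta_j\to0$, so $\theta_j$ tends to the right end. These ends are the familiar frequencies of the second difference matrix with Neumann–Dirichlet and with Dirichlet conditions, which explains their choice.

**Corollary 1** *Under the assumptions of Theorem 1, the eigenvalues of $\tilde T$ are $\lambda_j=1+a^2-2|a|\cos\theta_j$, $j=1,\dots,N-1$. The spectral radius of $T$ is $\rho=b^2/\lambda_1$, and*

$$
\frac{b^2}{1+a^2-2|a|\cos\frac{\pi}{N}}\ \le\ \rho\ \le\ \frac{b^2}{1+a^2-2|a|\cos\frac{\pi}{2N-1}}.\tag{6}
$$

*Proof* By Lemma 1 and Theorem 1, the numbers $0<\lambda_1<\dots<\lambda_{N-1}$ are eigenvalues of $\tilde T$, which has order $N-1$. Now use (3) and the bracket for $\theta_1$. □

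The lower bound in (6) is that of [2]. The upper bound there has $\pi/(2N)$ in place of $\pi/(2N-1)$.

## 5 Scaling of the Convergence Factor

We return to the coefficients (2), and first remove $\theta_1$ from the convergence factor at the cost of absolute constants.

**Lemma 2** *In the setting of Section 2, let $G:=(1-R^2)(1-R^2E^2)$. Then $G/4\le1-\rho\le15\,G$.*

*Proof* Inserting (2) and expanding gives

$$
(1-R^2E^2)^2\lambda_1=R^2(1-E^2)^2+G\,(1+E^2-2E\cos\theta_1).
$$

Therefore $1-\rho=G/(G+R^2/K)$, where

$$
K:=\frac{1+E^2-2E\cos\theta_1}{(1-E^2)^2}=\frac1{(1+E)^2}\Bigl(1+\frac{\sin^2(\theta_1/2)}{\sinh^2(Hs/2)}\Bigr).
$$

From $\theta_1<\pi H$ and $s\ge1$ we get $\frac14\le K\le1+\pi^2<11$. From $(1-R^2)^2\le G\le1-R^2$ we get $\frac34\le G+R^2\le1$. Hence $\frac3{44}\le G+R^2/K\le4$. □

Let $\|\rho\|_\infty$ be the maximum of $\rho$ over $1\le k\le10N$, where $k$ may be taken either integer or real. For $\eta=1$, this is the range in the scaling experiments of [2]. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\eta$, and $X\asymp Y$ if also $Y\lesssim X$.

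**Proposition 1** *In the setting of Section 2, let $0\le L\le H$.*

1. *Dirichlet conditions, $q=0$ and $L>0$, give $1-\|\rho\|_\infty\asymp LH$.*
2. *Robin conditions, $q=1$ and $p>0$ constant, give $\sup_p(1-\|\rho\|_\infty)\asymp N^{-2/3}$.*
3. *Second-order conditions, $q=1$ and $p$ affine in $k^2$ and positive on the frequency range, give $\sup_p(1-\|\rho\|_\infty)\asymp N^{-2/5}$.*
4. *For $L=0$, a perfectly matched layer (PML) of stretched width $W>0$, that is, $q=1$ and $p=s\coth(Ws)$, gives $1-\|\rho\|_\infty\asymp\min\{1,W(W+H)\}$.*

*Proof* We have $s\asymp k$ and $Hs\lesssim1$. Set $m:=q\min\{p/s,s/p\}$, so that $1-\bigl(\frac{p-qs}{p+qs}\bigr)^2\asymp m$. Since $1-XY\asymp(1-X)+(1-Y)$ for $X,Y\in[0,1]$, Lemma 2 yields

$$
1-\rho\asymp(m+Ls)(m+Hs).
$$

With $m=0$, this proves part 1. It also gives

$$
m^2+mHs\ \lesssim\ 1-\rho\ \lesssim\ (m+Hs)^2.\tag{7}
$$

For part 2, let $n:=N^{1/3}$. The choice $p=n$ gives $m\ge1/n$ for $s\le p$, and $mHs=n^{-2}$ for $s>p$. Thus $1-\rho\gtrsim n^{-2}$ for all $k$. Conversely, given any $p$, take $k=1$ if $p\ge n$, and $k=\lceil n^2\rceil$ otherwise. Then $m+Hs\lesssim1/n$, and so $1-\rho\lesssim n^{-2}$ by (7).

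For part 3, let $n:=N^{1/5}$ and choose $p=n+k^2/n^3\ge2k/n$. If $p\le s$, then $m\gtrsim1/n$. If $p>s$, then either $p\le2n$ and $m\ge1/(2n)$, or $p\le2k^2/n^3$ and $mHs\ge1/(2n^2)$. Thus $1-\rho\gtrsim n^{-2}$ for all $k$. Conversely, write any admissible symbol as $p=p_1+p_2(k^2-1)$, with $p_1>0$.

- If $p_1\ge n$, take $k=1$.
- If $p_2\ge n^{-3}$, take $k=\lceil n^4\rceil\ge2$, where $p\ge\frac34k^2/n^3$.
- If neither holds, take $k=\lceil n^2\rceil$, where $p\le5n$.

In each case $m+Hs\lesssim1/n$, and so $1-\rho\lesssim n^{-2}$ by (7).

For part 4, we have $R=\mathrm e^{-2Ws}$ and $G=(1-\mathrm e^{-4Ws})(1-\mathrm e^{-(4W+2H)s})$. This is smallest at $k=1$, where $G\asymp\min\{1,W(W+H)\}$. Lemma 2 completes the proof. □

For $L\asymp H$ in part 1 and $W\asymp H$ in part 4, we recover the rate $N^{-2}$ observed in [2], where $W$ is written $D+\bar\sigma$. Part 4 also confirms that $\|\rho\|_\infty$ stays away from $1$ as $N$ grows if and only if $W$ stays away from $0$. Parts 2 and 3 agree with the exponents reported in [2], with one exception. For second-order conditions with $L=H/5$, the computations there suggested $N^{-1/3}$, whereas part 3 shows that the asymptotic rate is $N^{-2/5}$, as it is without overlap.
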